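# The Cost of a Metropolis Step for Charged Particles, With or Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of accepting or rejecting single-particle moves for $N$ hard-core charges in a periodic box, at fixed temperature and fixed moderate density. Proposals arrive one at a time and may include long jumps. For the Coulomb potential in three dimensions, and for every potential $r^{-s}$ with $0<s<d$ in $d$ dimensions, the cost is of order $\log\log N$. The lower bound counts accesses to memory words of polylogarithmic length, per accepted move. It holds for any algorithm whose acceptance probability is within a fixed factor of a monotone solution of the detailed balance equation, and hence for the penalty method at every noise level. The matching algorithm makes exactly the Metropolis decisions at expected amortized cost $O(\log\log N)$, with a large constant, compared with $O(\log N)$ for existing tree methods. For the logarithmic potential we prove a lower bound of order $\log N/\log\log N$. The lower bounds use specially designed proposals and do not cover walks restricted to short steps.

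## I. Introduction

In the method of Metropolis *et al.* [1], a trial move that changes the energy by $\Delta$, in units of $k_BT=1/\beta$, is accepted with probability

$$a_M(\Delta)=\min(1,e^{-\Delta}).$$

With short-range forces this decision takes a fixed amount of work. With charges, $\Delta$ depends on all $N$ particles.

Ceperley and Dewing [2] showed that $\Delta$ need not be known exactly. Given a normal estimate $\delta$ with mean $\Delta$ and variance $\sigma^2$, their penalty method accepts with probability $a_M(\delta+\sigma^2/2)$. The average $A(\Delta)$ of this probability obeys detailed balance:

$$A(\Delta)=e^{-\Delta}A(-\Delta).\tag{1}$$

One of their two motivations was to find an order $N$ Monte Carlo method for charges, meaning a fixed cost per move. They noted that the fast multipole method [3] does not supply one, and suggested using a cheap noisy estimate of the long-range energy.

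Multipole and tree methods have since been adapted to single-particle moves [4–7]. They handle arbitrary proposals at a cost of order $\log N$ each, and the recent method of Gao *et al.* [6] has the same scaling. This leaves two questions. Can a general routine for deciding moves have fixed cost? Does tolerating noise improve the scaling?

We show that the answer to both is no for the three-dimensional Coulomb potential. The best possible worst-case cost is of order $\log\log N$, for the exact Metropolis rule and for the penalty method alike. The reason is that there are about $\log\log N$ length scales on which the potential can be changed at widely different rates. A routine must consult memory separately for a fixed fraction of these scales, and a few accesses per scale are enough.

Section II states the results. Sections III and IV prove the lower bound, and Sec. V gives the algorithm. We compare with earlier work in Sec. VI.

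## II. Acceptance rules and their cost

We consider $N$ charges $q_i=\pm1$ in a periodic cube of side $L$ in $d\ge1$ dimensions, at fixed density $\rho=N/L^d$. Hard cores keep them at least a unit distance apart. The energy is $\sum_{i<j}q_iq_jv(x_i-x_j)$.

Let $v_0(r)=r^{-s}$ for $0<s<d$, and let $v_0(r)=-\ln r$ for $s=0$. We assume $v(x)=L^{-s}\Phi(x/L)$, where $\Phi$ is a fixed even function of period one, smooth away from the lattice points, and $\Phi(y)-v_0(|y|)$ is smooth near $0$. The Ewald potential has this form. With $|x|$ the minimum-image distance and $\partial^j$ any derivative of order $j$, it follows that

$$|\partial^jv(x)|\le C_j|x|^{-s-j}\quad(s+j>0),\qquad |\nabla(v-v_0)|\le C/L\quad(|x|\le L/4).\tag{2}$$

To measure cost we use the cell-probe model [8]. An algorithm has a memory of at most $2^w$ words of $w$ bits, which it may initialize in any way, free of charge, from the starting configuration. In each trial it is told a particle, its position and a proposed new position. It reads and writes words, and then accepts or rejects. Only the memory is kept between trials.

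The *cost* of a trial is one plus the number of memory accesses. Arithmetic and fresh random numbers are free. A lower bound in this model therefore applies whatever the program stores: coordinates, Fourier coefficients, multipoles or anything else.

Fix $\kappa\ge1$. We call an algorithm *admissible* if there is a nonincreasing solution $A:\mathbb R\to(0,1]$ of Eq. (1) such that, given any history of proposals and outcomes,

$$A(\Delta)/\kappa\ \le\ \Pr(\text{accept})\ \le\ \kappa A(\Delta).\tag{3}$$

The function $A$ may depend on $N$. Examples are:

- The Metropolis and Barker rules, and the penalty method with any noise level $\sigma=\sigma(N)$. Here $\kappa=1$.
- The penalty method with a move-dependent $\sigma\le\sigma_0$. Its acceptance probability is at most $a_M(\Delta)$ by Jensen's inequality. It is at least $a_M(\Delta)\,\mathrm{erfc}(\sigma_0/\sqrt8)$, because $a_M(x+y)\ge a_M(x)a_M(y)$.
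- The Metropolis rule applied to any estimate whose error is at most $\ln\kappa$.

Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $d,s,\Phi,\beta,\rho,\kappa$ and the word-length exponent $B$. They do not depend on $A$. We always take $N$ sufficiently large.

**Lower bound.** *Let $\rho\le1/4$, let $N$ be even, and let $w\le(\ln N)^B$ for a fixed $B\ge1$. There is a neutral starting configuration, and a random procedure that generates arbitrarily long runs of proposals from it, such that every admissible algorithm has*

$$\frac{\langle\text{total cost}\rangle}{\langle\text{number of accepted moves}\rangle}\ \ge\ \begin{cases}c\ln\ln N,&0<s<d,\\[2pt] c\ln N/\ln\ln N,&s=0.\end{cases}\tag{4}$$

*The procedure sees only the accept/reject outcomes. Every proposal satisfies $|\Delta|\le C_0$, for a constant $C_0$.*

Since $|\Delta|\le C_0$, the Metropolis rule accepts each of these proposals with probability at least $e^{-C_0}$. For that rule, Eq. (4) therefore also bounds the cost per trial, with a smaller $c$.

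**Upper bound.** *Let $0<s<d$. There is an algorithm which accepts a move exactly when $U<a_M(\Delta)$, where $U$ is a fresh uniform random number. For any starting configuration and any $M$ proposals, which may depend on earlier outcomes,*

$$\langle\text{total cost, including set-up}\rangle\le C(N+M)\ln\ln N.\tag{5}$$

*This holds if cost counts real arithmetic operations and evaluations of the potential and its derivatives. It also holds in the cell-probe model with $w$ of order $\log N$, when coordinates have $O(\log N)$ bits.*

## III. A hard configuration

Set

$$g=1+\ln(2\kappa^2),\qquad G=\lceil(\ln N)^{B+7}\rceil,\qquad \ell=L^{1/4}.$$

We will arrange charges according to a tree with levels $K$ (the root) down to $0$ (the leaves). Here $K\le\ln N$, and $K$ is at least a constant times the right side of Eq. (4).

A node of level $k\ge1$ owns $m_k$ positive charges and has $Gm_k$ children. Each owned charge has a *rest* site and a *work* site. The node is *on* if all its charges are at work, and *off* if all are at rest. Each leaf is an empty site $z$, and $S(z)$ is the number of its ancestors that are on. There are also positive *test charges* at sites $y_0,\dots,y_K$. No other charge ever moves.

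The arrangement will have two properties, both stated with the test charges at their sites.

**(P1)** Whichever of their two sites the owned charges occupy, moving one of them to its other site has $|\Delta|\le C$.

**(P2)** If every node is on or off, moving the test charge at $y_j$ to a leaf $z$ has

$$\big|\Delta-[\,2g(S(z)-j)-g\,]\big|\le1.\tag{6}$$

Until Sec. III D, "potential" means $\beta\sum_iq_iv_0(|x-x_i|)$. We use one elementary estimate. If $n$ points are at least $D$ from each other and at least $D/2$ from $x$, then the $i$th nearest is at least $cDi^{1/d}$ from $x$. Since $s<d$,

$$\sum_i|x-x_i|^{-s}\le Cn\,(Dn^{1/d})^{-s}.\tag{7}$$

### A. Switches

A *switch* with $m$ pairs and strength $\gamma$, centered at the origin, is built as follows. Choose points $u_1,\dots,u_m$ in the ball of radius $1/2$ about $(3/2,0,\dots,0)$, at least $cm^{-1/d}$ apart. The $i$th positive charge has work site $Ru_i$ and rest site $\theta Ru_i$. It is paired with a fixed negative charge at $-\theta Ru_i$.

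When the switch is off, the potential at its center is zero. We choose $R$ and $\theta$ so that it equals $\gamma$ when the switch is on:

- For $s>0$, take $\theta=3$ and solve $\beta(1-3^{-s})R^{-s}\sum_i|u_i|^{-s}=\gamma$. Then $R^s$ is of order $m/\gamma$.
- For $s=0$, take $m=1$ and $\theta=e^{\gamma/\beta}$. The radius $R$ is free.

For $\gamma=2g$ we have $mR^{-s}=O(1)$. Two facts then hold in every state of the switch, including partly switched states.

(a) Within distance $2R/G$ of the center, its potential differs from the central value by $O(1/G)$. Indeed, the field there is $O(mR^{-s-1})$.

(b) Moving one of its charges changes the internal energy of the switch by $O(1)$. For $s>0$ this follows from Eq. (7) with $D=cRm^{-1/d}$. For $s=0$ the length of the single pair changes by a factor of at most two.

### B. The tree

A cluster of level $0$ is one empty site. A cluster of level $k$ consists of a switch of strength $2g$, with $m_k$ pairs and radius $R_k$, together with $Gm_k$ clusters of level $k-1$. The centers of these children lie within $R_k/G$ of the center of the switch, and are separated by at least

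$$D_k=c\,(R_k/G)(Gm_k)^{-1/d},\qquad c\le1.$$

Write $\mu_k=m_kR_k$ for $k\ge1$, and $\mu_0=1$. We choose the sizes so that

$$D_k\ge G^{s+2}\mu_{k-1}.\tag{8}$$

For $s=0$, take $m_k=1$ and $R_k=G^{5k}$. Then $D_k\ge cG^3\mu_{k-1}$, which gives Eq. (8).

For $s>0$, take $m_k=G^{\nu^k}$, where the integer $\nu\ge2$ satisfies $\nu(1/s-1/d)>s+5+1/s$. Since $m_{k-1}\ge G$,

$$D_k\ge c\,m_{k-1}^{\nu(1/s-1/d)-2},\qquad G^{s+2}\mu_{k-1}\le C\,m_{k-1}^{s+3+1/s},$$

and Eq. (8) again follows.

Let $K$ be the largest integer with $\mu_K\le\ell^{1/4}$, and put one cluster of level $K$ at the origin. Because $\ln G$ is of order $\ln\ln N$, the height $K$ is of order $\ln\ln N$ for $s>0$, and of order $\ln N/\ln\ln N$ for $s=0$.

By Eq. (8) and induction, a cluster of level $k$ lies within $2\theta R_k$ of its center. Its children have radii much smaller than $D_k$, so they are disjoint and lie in the ball where (a) applies.

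Let $\Lambda_k$ be the largest possible sum of the lengths of all pairs in a cluster of level $k$. Then $\Lambda_0=0$ and $\Lambda_k\le4\theta\mu_k+Gm_k\Lambda_{k-1}$. Equation (8) gives $G\mu_{k-1}\le R_k/G^2$, so $\Lambda_k\le5\theta\mu_k$ by induction.

Each pair is a dipole. A child cluster therefore has potential at most $C\mu_{k-1}r^{-s-1}$ in magnitude at a distance $r\ge D_k/2$ from its center. Now take any set of children of one node, and a point at least $D_k/2$ from all their centers. By Eqs. (7) and (8), their total potential at that point has magnitude at most

$$C\,\frac{\mu_{k-1}}{D_k}\,Gm_k\,(R_k/G)^{-s}=O(1/G).\tag{9}$$

At a leaf $z$, apply (a) to the switch of each ancestor, and Eq. (9) to the children of that ancestor which do not contain $z$. This accounts for every charge of the tree, and gives

$$\text{potential of the tree at }z=2gS(z)+O(K/G).\tag{10}$$

Next consider a move of an owned charge. Its own switch contributes $O(1)$ to $\Delta$ by (b). The children of its node contribute $O(1/G)$ by Eq. (9). Each ancestor, together with its other children, contributes $O(1/G)$ by (a) and Eq. (9). Hence the whole tree contributes $O(1)$.

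### C. Test charges

Put test charge $j$ at $y_j=((j+1)\ell,0,\dots,0)$. We surround it with fixed charges, of total charge $-1$, whose potential at $y_j$ exceeds their potential anywhere on the tree by

$$(2j+1)g+o(1).\tag{11}$$

For $s>0$, use a switch centered at $y_j$ with $m_1$ pairs and strength $(2j+1)g$, permanently on, and one negative charge at distance $\ell^{1/2}$ from $y_j$. Their potential is $(2j+1)g+o(1)$ at $y_j$ and $o(1)$ on the tree. The sites of this switch are at least $cm_1^{1/s-1/d}K^{-1/s}$ apart, which tends to infinity.

For $s=0$, use two negative charges at distance $\ell^{3/4}$ on opposite sides of $y_j$, and one positive charge at distance

$$\ell^{1/2}e^{-(2j+1)g/\beta}/(j+1)$$

from $y_j$. This distance tends to infinity because $K=o(\ln N)$. The potential is $\beta\ln[(j+1)\ell]+(2j+1)g$ at $y_j$, and $\beta\ln[(j+1)\ell]+o(1)$ on the tree.

In both cases, a test charge and its surroundings form neutral pairs of total length $O(\ell^{3/4})$, lying within $O(\ell^{3/4})$ of $y_j$. Their potential on the tree, and at the other sites $y_i$, is $O(\ell^{-1/4})$. The sum over $j$ is $o(1)$. The potential of the tree at $y_j$ is $O(\mu_K/\ell)=o(1)$.

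Thus (P1) holds for the interaction $v_0$. Subtracting Eq. (11) from Eq. (10) gives (P2) for $v_0$, with error $o(1)$.

### D. The rest of the box

So far we have used a neutral set of at most $\ell$ charges, in a region of diameter $O(K\ell)$. All distances between its sites tend to infinity, so the hard cores play no role. By Eq. (2), replacing $v_0$ by $v$ changes each $\Delta$ by $O(K\ell^2/L)=o(1)$.

Place the remaining charges on the unit lattice, at distance at least $L/4$ from the origin, in rows of $2^d$ consecutive sites. There is room because $\rho\le1/4$. Take the signs in each row from the coefficients of the polynomial $\prod_{i=0}^{d-1}(1-t^{2^i})$.

The potential of a row is then a finite difference of $v$ of order $d$, so its field in our region is $O(L^{-d-1})$. Fewer than $2^d$ charges are left over, and we put them on unused sites of the same lattice. The total field of all these charges is $O(1/L)$, which changes each $\Delta$ by $O(K\ell/L)=o(1)$.

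This proves (P1) and (P2). Rounding the coordinates to accuracy $N^{-3}$ changes each $\Delta$ by $o(1)$, so $O(\log N)$ bits per coordinate suffice.

## IV. Proof of the lower bound

We use the time-stamp method of Fredman and Saks [9]. The tree is related to the marked ancestor problem [10]. The test charges make an accept/reject decision depend on a sum whose value is supplied to within one unit, a device studied for partial sums by Husfeldt and Rauhe [11].

### A. The proposals

Let $n_k$ be the number of nodes of level $k$, and define the periods

$$P_k=K^2n_km_k,\qquad1\le k\le K.$$

Since $n_k=Gm_{k+1}n_{k+1}$, we have, for $k<K$,

$$P_k/P_{k+1}=Gm_k,\qquad P_{k+1}=K^2n_k/G.\tag{12}$$

Start with all nodes off. The run consists of rounds $t=0,\dots,M-1$, where $M$ is any multiple of $P_1$. Round $t$ has three parts.

1. For $k=1,\dots,K$ in this order, *reset* level $k$ if $P_k$ divides $t$. To do so, draw a new fair bit for each node of that level. Turn the node on or off accordingly, proposing each necessary move until it is accepted.
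2. Make a *test*. Draw a uniform leaf $z$ and a fair bit $\eta$, and set $j=\max(S(z)-\eta,0)$. Propose the move $y_j\to z$ once.
3. If the test was accepted, propose its reverse until that is accepted.

By (P1) and (P2), every proposal has $|\Delta|\le C_0$. Put $a=A(0)$. Monotonicity and Eq. (1) give $e^{-C_0}a\le A(\Delta)\le e^{C_0}a$ in this range. Every trial is therefore accepted with conditional probability between $ca$ and $Ca$, and all the loops terminate.

Let $T$ be the expected total cost and $N_{\rm acc}$ the expected number of accepted moves. We must show that $T\ge cKN_{\rm acc}$.

If $a\le1/K$, this is immediate: each trial costs at least one, so $N_{\rm acc}\le CaT$. Assume from now on that $a>1/K$. The resets make at most $\sum_k(M/P_k)n_km_k=M/K$ accepted moves, and each accepted test is followed by exactly one accepted reverse move. Hence

$$N_{\rm acc}\le CaM.\tag{13}$$

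If $T\ge KM$ we are done, since $a\le1$. So assume also that $T<KM$.

### B. Ages of memory words

Fix the test in round $t$. Let $\tau_k$ be the moment when the latest reset of level $k$ began. Since $P_{k+1}$ divides $P_k$, we have $\tau_1\le\tau_2\le\dots\le\tau_K$.

For $1\le k<K$, say that a word has *age* $k$ if its last write before the test occurred between $\tau_k$ and $\tau_{k+1}$. Let $E_k$ be the event that the test accesses a word of age $k$. A word has at most one age, so the test costs at least $\sum_k\Pr(E_k)$ on average.

Fix $k$, and define:

- $X=(X_1,\dots,X_{n_k})$, the bits drawn in the latest reset of level $k$;
- $Y$, the memory at time $\tau_k$, together with the bits of all other levels at the time of the test;
- $W$, the list of words written between $\tau_{k+1}$ and the test, with their addresses and final contents.

The bits $X$ are independent of $Y$. If we take the memory at $\tau_k$ and overwrite it with $W$, we obtain a *substitute memory*. It is determined by $(Y,W)$, and it differs from the true memory only in words of age $k$.

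We first bound what $(Y,W)$ reveals about a typical bit of $X$. The list $W$ has a prefix code of $(2w+1)|W|+1$ bits. Write $I$ for mutual information and $H$ for entropy. The independence of the $X_i$ gives

$$\sum_iI(X_i;Y,W)\le I(X;Y,W)=I(X;W\mid Y)\le H(W)\le(2w+1)\langle|W|\rangle+1.$$

Let $\omega_i$ be the total variation distance between the laws of $(Y,W)$ given $X_i=0$ and given $X_i=1$. Pinsker's inequality gives $\omega_i^2\le2I(X_i;Y,W)$. The mean $\bar\omega$ of the $\omega_i$ therefore satisfies

$$\bar\omega^2\le\frac{2\,[(2w+1)\langle|W|\rangle+1]}{n_k}.\tag{14}$$

We now show that the test needs one of these bits. Let $i(z)$ be the level-$k$ ancestor of the chosen leaf. It is uniformly distributed, and $(z,\eta)$ is independent of $(X,Y,W)$. Consider the two disjoint events

$$B_e=\{X_{i(z)}=e\ \text{and}\ \eta=e\},\qquad e=0,1,$$

each of probability $1/4$. On both, $j=S(z)-X_{i(z)}$. The proposal is thus the same function of $(Y,z)$ on the two events.

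Its energy is different, however. By Eq. (6), $\Delta\le1-g$ on $B_0$ and $\Delta\ge g-1$ on $B_1$. The random draws of our procedure reach the algorithm only through the proposals, so Eq. (3) remains valid when we condition on them. Using Eq. (1) and $e^{1-g}=1/(2\kappa^2)$, we get

$$\Pr(\text{accept}\mid B_0)-\Pr(\text{accept}\mid B_1)\ \ge\ \frac{A(1-g)}{\kappa}-\kappa A(g-1)\ =\ \frac{A(1-g)}{2\kappa}\ \ge\ \frac a{2\kappa}.\tag{15}$$

Let $f(Y,W,z)\in[0,1]$ be the probability that the algorithm accepts this proposal when started on the substitute memory. Given $B_e$, the leaf is still uniform. Given also $z$, the pair $(Y,W)$ has its law conditional on $X_{i(z)}=e$. Hence the averages of $f$ given $B_0$ and given $B_1$ differ by at most $\bar\omega$.

With the same random numbers, the true run and the substitute run agree unless $E_k$ occurs. The left side of Eq. (15) is therefore at most

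$$\bar\omega+\Pr(E_k\mid B_0)+\Pr(E_k\mid B_1)\le\bar\omega+4\Pr(E_k).$$

We conclude that

$$\Pr(E_k)\ge\frac14\Big(\frac a{2\kappa}-\bar\omega\Big).\tag{16}$$

### C. Averaging over the run

Divide the rounds into consecutive blocks of length $P_{k+1}$. The moment $\tau_{k+1}$ lies in the same block as the test, so $|W|$ is at most the cost of that block. By Eq. (12), the average of $\langle|W|\rangle$ over $t$ is at most

$$P_{k+1}T/M<K^3n_k/G.$$

We also have $n_k\ge G$ and $K\le\ln N$. Equation (14) and the Cauchy–Schwarz inequality now show that the average of $\bar\omega$ over $t$ is at most

$$(8wK^3/G)^{1/2}\le3(\ln N)^{-2}.$$

Since $a>1/\ln N$, this is less than $a/(4\kappa)$. Summing Eq. (16) over $t$ and $k$ gives

$$T\ge\frac{aM(K-1)}{16\kappa}.$$

Together with Eq. (13), this proves Eq. (4). Note that we used Eq. (3) only for moves with $|\Delta|\le C_0$.

## V. Optimality

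We now prove Eq. (5) for $0<s<d$. We split the potential smoothly by distance, as in multilevel summation [12] and in Ref. [6]. We draw the random number first and refine the energy until the decision is certain, as in Ref. [7]. Updates are passed on in batches, a familiar device for partial sums [13].

The gain comes from the decay of the potential. A distant charge has little effect, so a distant cell can withhold many updates. Large batches then pay for very wide ranges of distance, and only $O(\log\log N)$ ranges are needed.

### A. Splitting the potential

Put

$$\zeta=s/11,\qquad\alpha=\zeta/d,\qquad p=\lceil13d/\alpha\rceil,\qquad\lambda_k=2^{(1+\alpha)^k}.$$

Since $\lambda_{k+1}/\lambda_k\ge2^\alpha$, a sum of a fixed nonzero power of the $\lambda_k$ is at most a constant times its largest term. Let $J$ be the largest index with $\lambda_{J+1}<L/4$. Then $J=O(\ln\ln N)$.

Choose a smooth function $\psi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put $\psi_k(x)=\psi(|x|/\lambda_{k+1})$. Define the *bands*

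$$v^{(k)}=v\,(\psi_k-\psi_{k+1})\quad(0\le k<J),\qquad v^{(J)}=v\,\psi_J.$$

The remainder $v(1-\psi_0)$ has bounded range. It and the hard cores are handled exactly, at fixed cost, with a table of the particles in cells of about unit size.

Band $k$ vanishes beyond distance $2\sqrt d\,\lambda_{k+2}$. By Eq. (2), it satisfies $|\partial^jv^{(k)}|\le C_j\lambda_{k+1}^{-s-j}$.

For each band, divide the box into equal cubic cells with side between $\lambda_k/2$ and $\lambda_k$. Call two cells *neighbors* if they are within $2\sqrt d\,\lambda_{k+2}$ of each other, so that each cell is its own neighbor. A cell has $O(\lambda_k^{3\zeta})$ neighbors. Their total volume is $O(\lambda_k^{2d})$, and by the hard cores so is the number of particles in them.

For $x$ and $y$ in neighboring cells $Q$ and $Q'$, replace $v^{(k)}(x-y)$ by its Taylor polynomial of degree $p-1$ about the difference of the cell centers. This polynomial can be written as

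$$\tilde v_k(x,y)=\mathbf h(x)\cdot\Gamma_{QQ'}\mathbf h(y).$$

Here $\mathbf h(x)$ is the vector, of fixed length, of monomials of degree less than $p$ in the displacement of $x$ from its cell center. The matrix $\Gamma_{QQ'}$ depends only on the band and the offset between the cells, and is tabulated in advance. For cells that are not neighbors, put $\tilde v_k=0$.

Taylor's theorem gives $|\tilde v_k|\le C\lambda_k^{-s}$ and $|\tilde v_k-v^{(k)}|\le C\lambda_k^{-\alpha p}$. Since $\alpha p\ge13d$, every configuration satisfies

$$\Big|\sum_iq_i\big[\tilde v_k(x,x_i)-v^{(k)}(x-x_i)\big]\Big|\le C\lambda_k^{-11d}.\tag{17}$$

### B. Delayed updates

An *event* is the insertion of a charge $q$ at a point $y$. A removal is an insertion of $-q$ at the same point. Each cell $Q$ of each band stores a counter and two vectors $\mathbf Z_Q$ and $\mathbf F_Q$, all initially zero.

For each event we update the particle table, and then do the following in every band $k$, with $Q'$ the cell containing $y$.

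1. Add $q\,\mathbf h(y)$ to $\mathbf Z_{Q'}$, and increase the counter of $Q'$ by one.
2. If the counter has reached $\lceil\lambda_k^{3\zeta}\rceil$, add $\Gamma_{QQ'}\mathbf Z_{Q'}$ to $\mathbf F_Q$ for every neighbor $Q$. Then clear $\mathbf Z_{Q'}$ and the counter.

Step 2 costs $O(\lambda_k^{3\zeta})$, which is a fixed amount per event in the batch. Any $n$ events therefore cost $O(nJ)$ in total. The tables take $O(N)$ words, and we load the starting configuration by $N$ events.

At all times, for $x\in Q$, linearity gives

$$\sum_iq_i\tilde v_k(x,x_i)=\mathbf h(x)\cdot\mathbf F_Q+\sum_{Q'}\mathbf h(x)\cdot\Gamma_{QQ'}\mathbf Z_{Q'}.\tag{18}$$

The last sum runs over the neighbors of $Q$. It represents $O(\lambda_k^{6\zeta})$ withheld events, each contributing $O(\lambda_k^{-s})$, so it is $O(\lambda_k^{-5\zeta})$.

We thus have three ways to evaluate the potential of band $k$ at a point. The error bounds hold for every history.

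| Method | Cost | Error |
|---|---|---|
| *Stored:* first term of Eq. (18) | $O(1)$ | $O(\lambda_k^{-5\zeta})$ |
| *Updated:* all of Eq. (18) | $O(\lambda_k^{3\zeta})$ | $O(\lambda_k^{-11d})$ |
| *Direct:* sum over particles in range | $O(\lambda_k^{2d})$ | $0$ |

### C. Deciding a move

A move that violates a hard core is rejected at once. Otherwise we remove the particle by one event. Then $\Delta$ is $\beta q$ times the difference of $\sum_iq_iv(x-x_i)$ between the new and old positions.

We estimate $\Delta$ in stages $n=0,1,\dots$. At stage $n$ we use:

- the stored value for bands with $k\ge n$;
- the direct value for bands with $\lambda_k\le\lambda_n^{\alpha}$;
- the updated value for all other bands.

The stored bands have total error $O(\lambda_n^{-5\zeta})$. The updated bands have total error $O(\lambda_n^{-11d\alpha})=O(\lambda_n^{-11\zeta})$ and cost $O(\lambda_n^{3\zeta})$. The direct bands cost $O(\lambda_n^{2\zeta})$. Stage $n$ therefore costs $O(J+\lambda_n^{3\zeta})$ and produces an estimate $\delta_n$ with

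$$|\delta_n-\Delta|\le\epsilon_n=C_1\lambda_n^{-5\zeta}.$$

The constant $C_1$ is fixed in advance from the bounds above. These statements also hold for $n>J$, when no stored values are used.

Draw $U$ once. At stage $n$, accept if $U<a_M(\delta_n)-\epsilon_n$, reject if $U>a_M(\delta_n)+\epsilon_n$, and otherwise go to the next stage. If a stage with $\epsilon_n\le1/N$ fails to decide, compute $\Delta$ from all $N$ particles. Finally, insert the particle at the appropriate position by a second event.

Because $a_M$ has Lipschitz constant one, every decision agrees with the test $U<a_M(\Delta)$. Stage $n$ can fail only if $|U-a_M(\Delta)|\le2\epsilon_n$. Given the past and the proposal, this has probability at most $4\epsilon_n$. Since $\lambda_{n+1}^{3\zeta}\le\lambda_n^{4\zeta}$, the expected cost of a decision is at most

$$CJ+C\sum_{n\ge0}\lambda_n^{-5\zeta}\big(J+\lambda_n^{4\zeta}\big)+\frac4N\,CN=O(J).$$

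Adding the cost of at most $N+2M$ events proves Eq. (5) in real arithmetic.

For finite words, round the entries of $\mathbf h$ and $\Gamma$ by a fixed rule to $C\ln N$ binary places, and perform the updates exactly in fixed-point arithmetic. A removal still cancels the corresponding insertion exactly, so Eq. (18) remains an identity and round-off does not accumulate.

The events that a cell has passed on add up to its contents at some earlier time. Hence all stored numbers are bounded by a power of $N$, and need only $O(\log N)$ bits. With enough binary places, rounding adds at most $N^{-2}$ to each error bound. Every stage used has $\epsilon_n\ge N^{-2}$, so doubling $C_1$ absorbs this. The final direct computation takes $O(N)$ memory accesses. This proves Eq. (5) in the cell-probe model.

## VI. Comparison with other methods

### A. Tree methods

Höft and Alpert [4], Saunders *et al.* [5] and Gao *et al.* [6] use a hierarchy in which the length scale doubles at each level. They obtain $O(\log N)$ work per move at a fixed tolerance. Müller *et al.* [7] reproduce the Metropolis decisions exactly. They update $O(\log N)$ tree nodes after each accepted move, and report timings consistent with $O(N\log N)$ per sweep.

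Equation (5) improves this scaling, with exact decisions and a proved bound for every sequence of proposals. It is not a practical replacement for those codes. We have not optimized the constants, and our expansion order $p$ exceeds a thousand for the Coulomb potential. The second line of Eq. (4) shows that no comparable improvement exists for the logarithmic interaction of two-dimensional charges.

### B. Methods that change the walk

Maggs and Rossetto [14] obtain local updates by adding a fluctuating electric field to the state. The cell-veto [15] and clock [16] methods use a factorized acceptance rule, whose acceptance probability is not determined by $\Delta$. These methods need not satisfy Eq. (3) on arbitrary proposals, so their small cost per step is consistent with Eq. (4).

### C. Earlier lower bounds

Zhang, Cooper and De Sa [17] bound the batch size of exact subsampling methods that keep no information between steps. Our bound allows arbitrary stored tables and inexact decisions. The bounds of Refs. [9–11] allow such tables, but concern abstract sums and marked trees, where an update is a single operation. For $s>0$, changing one of our switches takes a number of moves that grows as a power of its radius. This forces the rapidly growing scales of Sec. III and leads to $\log\log N$. We know of no earlier cell-probe lower bound for Metropolis decisions in a charged system.

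## VII. Conclusion

For hard-core charges with interaction $r^{-s}$, $0<s<d$, at fixed density $\rho\le1/4$, a routine that decides arbitrary single-particle moves needs on the order of $\log\log N$ memory accesses per accepted move in the worst case. The exact Metropolis rule can be carried out at that cost per trial. On the runs constructed here, the penalty method therefore saves at most a constant factor, however its noise level is chosen.

The hard runs have bounded energy changes, but they use long jumps and drive the system out of equilibrium. The lower bound does not exclude an order $N$ method that restricts its own proposals, for example to short steps, or one whose cost is small only in equilibrium. It shows that a method obeying Eq. (3) must rely on some restriction of the runs it handles in order to reach a fixed cost per accepted move.
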